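# Hiding a Single Change Makes Clients Linkable: Limits of Longitudinal Local Privacy with Per-Round Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Memoized randomized response lets a client report a fixed bit forever, at a fixed privacy cost, while exposing only one bit by which its reports can be linked. We show that this breaks down if the bit may change even once. We consider clients that run a common non-interactive algorithm with private coins and protect their whole $T$-round history with $\epsilon$-differential privacy, $\epsilon\le1$. As in RAPPOR, each round is decoded from its own reports, here to a small error $\alpha$. A tracker sees each client's reports divided by a random split of the rounds and tries to match the halves.

If tracking is ignored, the optimal number of clients is $n=\Theta(\epsilon^{-2}\alpha^{-2}\ln^2T)$. Every scheme that attains it lets a nearest-neighbor tracker identify a constant fraction of its clients, provided $T$ is large and $\ln n\le T^{0.9}$. Holding the expected number of linked clients to $K$, for $2\le K\le c/\alpha^2$, takes
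$$\Theta\left(\frac{1}{\epsilon^2\alpha^2}\left(\frac TK+\sqrt{\frac{T}{\ln(2+K^2/T)}}+\ln^2T\right)\right)$$
clients. The lower bounds cover arbitrary stateful clients and arbitrary estimators, and extend to multiple changes. The upper bound uses memoized responses that expire.

## 1 Introduction

Software that reports statistics every day exposes its users to two risks. The reports may add up to reveal a private value, and they may resemble each other enough to serve as an identifier. RAPPOR, due to Erlingsson, Pihur and Korolova [12], was designed against both. Its longitudinal guarantee assumes that the reported value stays fixed, and its authors point out that changing values need further measures.

Suppose that a browser is asked daily whether its homepage has been hijacked. It can flip coins once to produce a deniable answer [20], and then repeat that answer. Repetition reveals nothing new, and a tracker can only sort browsers into two classes. But one day the homepage may be hijacked. Keeping the old answer corrupts the statistic, while switching to a new one discloses the event and its date.

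This paper determines what it costs to hide that event. To make a change deniable, an accurate client must keep producing lasting random changes of its own, and their pattern identifies it.

### 1.1 The Motivating Collection Model

There are $n$ clients and $T\ge3$ rounds. A client's *history* $x\in\{0,1\}^T$ is *admissible* if it changes value at most $k$ times, where $1\le k<T$. All clients run the same algorithm, with independent private coins and unlimited private memory. They receive no messages. In round $t$, a client learns $x_t$ and sends a report $Y_t$ from a finite alphabet. Let $P_x$ be the law of $(Y_1,\dots,Y_T)$.

- **Privacy.** The algorithm is $(\epsilon,\delta)$-private if $P_x(E)\le e^\epsilon P_{x'}(E)+\delta$ for all events $E$ and admissible $x,x'$.
- **Accuracy.** It is $\alpha$-accurate if, for every $t$, some estimator computed from the $n$ reports of round $t$ estimates the fraction of clients with $x_t=1$ to root-mean-square error at most $\alpha$, for all admissible histories. Such decoding keeps working when other reports are lost or clients leave unannounced.
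- **Linkability.** A *split* is a set $J$ of rounds, such as those in which clients report from home rather than from work [17]. Let $A_i$ be client $i$'s reports in $J$, and $B_i$ its other reports. A tracker receives $A_1,\dots,A_n$ and one unlabeled $B_i$, and must name $i$. Its *score* is $\sum_i\Pr(\text{it names }i\text{ on }B_i)$. The linkability $L$ is the largest score over histories, splits and trackers.

Blind guessing scores $1$, and a unique identifier scores $n$. We call
$$W=\epsilon^2\alpha^2n$$
the *overhead*, since a one-time survey needs only $W=O(1)$. Throughout, $0<\epsilon\le1$, and $c,C$ denote positive absolute constants that may change from line to line.

### 1.2 The Cost of Hiding a Change

For a bit that never changes, memoization gives $W=O(1)$ and $L\le2$ for every $T$. Theorem 5 gives the optimal overhead for one change, with $\delta=0$, small $\alpha$, large $T$, and any limit $K$ on linkability with $2\le K\le c/\alpha^2$. The main cases are as follows.

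| Limit on linkability | Optimal overhead |
|---|---|
| $K\le\sqrt T$ | $\Theta(T/K)$ |
| $K=T^p$, for fixed $p>1/2$ | $\Theta(\sqrt{T/\ln T})$ |
| no limit | $\Theta(\ln^2T)$ |

Overhead $\sqrt T$ is thus a threshold. Below it, linkability grows exponentially in $T/W^2$, at least until it reaches order $1/\alpha^2$.

Theorem 3 gives a concrete attack below the threshold. If $W^2\ln n\le T^{0.99}$, nearest-neighbor matching links $\Omega(\epsilon^{-2}\alpha^{-2}\ln^2T)$ clients. Up to a constant, that is the entire population the operator would have needed had it ignored tracking.

For $k$ changes the exponent is $\Theta(kT/W^2)$, in the ranges given in Theorems 2 and 4. Both attacks also allow $\delta\le1/n$.

### 1.3 Changes and Tracking Attacks

Average a client's decoded reports over a window of rounds. The value might change during that window, so privacy forces the average to be unpredictable from earlier reports. Yet in a long window, either half of a random split determines the average. Each window therefore produces fresh randomness that both halves share, and this randomness accumulates into a fingerprint.

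Sections 2 and 3 give the algorithm and its guarantees. Section 4 treats decoding, first for this algorithm and then for arbitrary ones. Section 5 gives the attacks and their limitations, and Section 6 discusses earlier work.

## 2 The Expiring Response Algorithm

Let $\theta=\epsilon/3$. A *responder* of odd capacity $s$ draws $\xi\in\{\pm1\}^s$ with probability $2^{-s}(1+\theta\,\mathrm{maj}(\xi))$. It is then fed a sequence from $\{-1,0,1\}$ with at most $s$ nonzero entries. It answers its $j$th nonzero input $v$ with $v\xi_j$, and each zero with a fresh uniform sign. Even capacities are rounded up.

The algorithm has two parameters, $\ell\le T$ and $r$, both powers of two. A *level* is a power of two $h$ with $\ell\le h\le T$. Let $[t]_h$ be $t$ rounded down to a multiple of $h$, and put $x_0=0$. Then
$$x_t=\big(x_t-x_{[t]_\ell}\big)+\sum_h\big(x_{[t]_h}-x_{[t]_{2h}}\big).\tag{1}$$
The first term is nonzero in at most $2k\ell$ rounds. The level-$h$ term is constant on each *block* $[jh,(j+1)h)$, is known when the block begins, and is nonzero on at most $2k$ blocks.

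Let $T^+$ be the least power of two exceeding $T$. Level $h$ has $\beta_h=T^+/h$ blocks, which we partition into $\gamma_h=\max(1,\beta_h/r)$ equal groups. The client performs the following steps.

1. **Cohort.** With probability $1/2$, join the fresh cohort. With probability $\pi_h$, where $\sum_h\pi_h=1/2$, join a cohort $(h,S)$ with $S$ a uniformly random group of level $h$.
2. **Fresh response.** In the fresh cohort, feed the first term of (1), in every round, to one responder of capacity $2k\ell$.
3. **Expiring response.** In cohort $(h,S)$, keep one responder of capacity $s_h=\min(2k,r)$. When a block of $S$ begins, feed it that block's term. Memoize the answer and repeat it until the block ends. Outside $S$, respond with $0$.
4. **Report.** Send the cohort and the current response.

### 2.1 Modifications

- **Fresh-only.** Use a single cohort, and feed $x_t$ itself to a responder of capacity $T$.
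- **Hashed.** This version is used for many changes. Identify the blocks of level $h$ with the field of order $\beta_h$. Let $S$ be the image of one fixed group under a random invertible affine map, and set $s_h=\lceil4k/\gamma_h\rceil$. A block of $S$ is *eligible* if $S$ contains fewer than $s_h$ earlier blocks with nonzero terms.

  Given that one block lies in $S$, any other does so with probability at most $1/\gamma_h$. By Markov's inequality, the block is then eligible with probability $p\ge1/2$. The client can compute $p$ from its history so far. It feeds an eligible block's term with probability $1/(2p)$, and in all other cases feeds $0$. The capacity is never exceeded, and a block's term is fed with probability exactly $1/2$ given that the block lies in $S$.

## 3 Differential Privacy and Linkability of the Algorithm

**Lemma 1.** *For any fixed inputs, a responder's answers have density in $[1-\theta,1+\theta]$ with respect to uniform signs. The answer to input $v$ has mean $\mu_sv$, where $\mu_s\ge\theta/(2\sqrt s)$.*

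*Proof.* If $\xi$ were uniform, the answers would be uniform, and the density of $\xi$ lies in the stated interval. For odd $s$,
$$\mathbb E\xi_j=\theta\,2^{-(s-1)}\binom{s-1}{(s-1)/2}\ge\theta/\sqrt{2s}.$$
Rounding up at most doubles $s$. ∎

**Theorem 1.** *All three versions are $(\epsilon,0)$-private. For every $n$, their linkability is at most $2^{r+1}$ times the number of cohorts. For the Fresh-only version it is at most $2$.*

*Proof.* Let $P_*$ be the law of the reports when all answers are replaced by uniform signs. The cohort does not depend on $x$, so Lemma 1 gives $P_x/P_*\in[1-\theta,1+\theta]$. Privacy follows from $(1+\theta)/(1-\theta)\le\min(e^\epsilon,2)$.

Let $Z$ consist of the cohort and the client's memoized answers, of which there are at most $r$. Under $P_*$, the rounds are independent given $Z$. A tracker names one client for each value of $B$, so its score is at most
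$$\sum_B\max_{x,A}P_x(B\mid A)\le2\sum_B\max_AP_*(B\mid A)\le2\sum_B\sum_ZP_*(B\mid Z).$$
The right side is twice the number of values of $Z$. ∎

## 4 Decoding of Reports

The server multiplies a fresh response by $2/\mu_{2k\ell}$. It multiplies a level-$h$ response by $\gamma_h/(\pi_h\mu_{s_h})$, or by twice this in the Hashed version. By (1), the result is unbiased for $x_t$. With $\pi_h\propto\sqrt{\gamma_hs_h}$, its second moment is
$$O\Big(\epsilon^{-2}\Big(k\ell+\big(\textstyle\sum_h\sqrt{\gamma_hs_h}\big)^2\Big)\Big).\tag{2}$$
The server then averages over clients. In the Fresh-only version it divides by $\mu_T$, and the second moment is $O(T/\epsilon^2)$.

### 4.1 Parameter Selection

**Theorem 2.** *Let $\min(k\ln^2T,\sqrt{kT})\le w\le T$. There is an $(\epsilon,0)$-private algorithm that is $\alpha$-accurate whenever $W\ge Cw$, and that satisfies, for every $n$,*
$$L\le C\,(kT/w)^p\,4^{kT/w^2}.$$
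*Here $p=1$ if $k=1$ or $w\ge\sqrt{kT}$, and $p=2$ otherwise.*

*Proof.* Let $\ell$ be the largest power of two at most $w/k$. Let $r$ be the least power of two at least $\max(1,kT/w^2)$. Then $\beta_\ell=O(kT/w)$ and $\beta_\ell/r=O(w)$. Use the unmodified algorithm if $p=1$ and the Hashed version if $p=2$.

If $w\ge\sqrt{kT}$, then $r=1$ and $\gamma_hs_h=\beta_h$. Otherwise, $w\ge k\ln^2T$ and $\gamma_hs_h=O(\beta_h/r+k)$. The $\beta_h$ decrease geometrically, so (2) is $O(w/\epsilon^2)$ in both cases. There are $O(\beta_\ell^p)$ cohorts, and Theorem 1 applies. ∎

### 4.2 What Must Any Accurate Client Reveal?

From here through Section 5.2, consider **any** $(\epsilon,\delta)$-private, $\alpha$-accurate algorithm with
$$\alpha\le c,\qquad\delta\le1/n,\qquad W\ge k.\tag{3}$$
In particular $n\alpha^2\ge1$. Write $P$ and $\mathbb E$ for probability and expectation under the all-zero history. The next lemma, proved in the Appendix, replaces an arbitrary estimator by a decoder of single reports.

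**Lemma 2.** *There are functions $X_t=\phi_t(Y_t)$ such that, for all admissible $x,x'$,*
$$\mathbb E_xX_t-\mathbb E_{x'}X_t=x_t-x'_t\pm O(\alpha),\qquad\mathbb E_xX_t^2\le V:=800W/\epsilon^2,\qquad|X_t|\le n\alpha.$$

Privacy enters through the following inequality, valid for every function $f$ of the reports:
$$|\mathbb E_xf-\mathbb E_{x'}f|\le4\epsilon\,\mathbb E|f|+4\delta\|f\|_\infty.\tag{4}$$
Indeed, $|P_x-P|\le(e^\epsilon-1)P+(P_x-e^\epsilon P)_++(P-e^\epsilon P_x)_+$. The last two terms have mass at most $\delta$ each, and the same holds for $x'$.

Put $\kappa=\max(1,\lfloor k/2\rfloor)$. A *probe system at scale $\ell$* consists of $m\ge\kappa$ disjoint intervals $I_1<\dots<I_m$, called windows. Each has a subinterval $I'_j$ and a weight vector $\omega_j$ supported on $I_j$, with
$$\sum_{t\in I'_j}\omega_j(t)=1,\qquad\|\omega_j\|_1\le2,\qquad\|\omega_j\|_2^2\le4/\ell.$$
Its *probes* are $u_j=\sum_t\omega_j(t)X_t$. Let $\mathcal F_j$ be generated by the reports in the first $j$ windows. We use two systems.

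**Flat probes.** Take $m=\lfloor T/\ell\rfloor$ windows of length $\ell$, with $I'_j=I_j$ and all weights equal to $1/\ell$.

**Harmonic probes.** For an integer $\Lambda\ge3\ell$, take $m=\lfloor T/(8\Lambda)\rfloor$ centers $\tau_j=o+2\Lambda j$, with an offset $0\le o<2\Lambda$. Let $I_j=[\tau_j-\Lambda,\tau_j+\Lambda)$, and let $I'_j$ be its right half. Set $\omega_j(\tau_j+s)=1/(Hs)$ for $\ell\le|s|<\Lambda$, and zero elsewhere, where $H=\sum_{\ell\le s<\Lambda}1/s\ge\ln(\Lambda/\ell)$.

The partial sums of $\sum_s\sin(s\vartheta)/s$ are uniformly bounded, so convolution with this kernel has $\ell_2$ operator norm $O(1/H)$. The sum of $\mathbb E\|u\|_2^2$ over all offsets is therefore $O(TV/H^2)$. We fix an offset with
$$\mathbb E\|u\|_2^2\le mV',\qquad V'=O\big(V/\ln^2(\Lambda/\ell)\big).\tag{5}$$

The probes can be neither predicted nor confined to a small subspace.

**Lemma 3.** *Every probe system has the following properties.*

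*(i) Let each $g_j$ be $\mathcal F_{j-1}$-measurable, with $|g_j|\le4n\alpha$. If $|u_j-g_j|\le N_j+Z_j$ holds $P$-almost surely, with $N_j,Z_j\ge0$, then*
$$\frac1{8\epsilon}\le\frac{\mathbb E\|N\|_2}{\sqrt{m\kappa}}+\frac{\mathbb E\|Z\|_1}{m}.$$

*(ii) If $m\le c_1\kappa/\alpha^2$, for a suitable constant $c_1>0$, then every orthogonal projection $\Pi$ on $\mathbb R^m$ of rank at least $m/2$ satisfies $\mathbb E\|\Pi u\|_2\ge\sqrt{m\kappa}/(16\epsilon)$.*

*Proof.* Draw $\sigma\in\{0,\pm1\}^m$ uniformly among vectors with $\kappa$ nonzero entries. Choose admissible histories with $x-x'=\sum_j\sigma_j\mathbf 1_{I'_j}$, as follows. For $k\ge2$, take the positive and negative parts. For $k=1$, take the two steps that rise at the start of the selected $I'_j$ and just after its end, in the order given by the sign.

Write $\Delta_\sigma f=\mathbb E_xf-\mathbb E_{x'}f$. Lemma 2 gives $\Delta_\sigma u_j=\sigma_j\pm O(\alpha)$. Also, for any fixed vector $v$,
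$$\mathbb E_\sigma|\langle\sigma,v\rangle|\le\min\big(\sqrt{\kappa/m}\,\|v\|_2,\ (\kappa/m)\|v\|_1\big).\tag{6}$$

(i) Flipping the sign of $\sigma_j$ leaves both histories unchanged before $I_j$. A client cannot see its future values, so $\mathbb E_\sigma[\sigma_j\Delta_\sigma g_j]=0$. Hence $f_\sigma=\langle\sigma,u-g\rangle$ satisfies $\mathbb E_\sigma\Delta_\sigma f_\sigma\ge\kappa(1-O(\alpha))$.

Since $\delta\|f_\sigma\|_\infty=O(\kappa\alpha)$, (4) gives $\mathbb E_\sigma\mathbb E|f_\sigma|\ge\kappa/(8\epsilon)$. Write $u-g$ as a sum of two vectors bounded coordinatewise in absolute value by $N$ and $Z$, and apply (6).

(ii) Take $f_\sigma=\langle\Pi\sigma,u\rangle$. Then $\mathbb E_\sigma\Delta_\sigma f_\sigma\ge\kappa/2-O(\alpha\sqrt{m\kappa})$ and $\delta\|f_\sigma\|_\infty=O(\alpha\sqrt{m\kappa})$. For small $c_1$, (4) gives $\mathbb E_\sigma\mathbb E|f_\sigma|\ge\kappa/(16\epsilon)$. Apply (6) to $\Pi u$. ∎

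## 5 Attack Models and Limitations

We consider two trackers. Given a split $J$, the two halves of a client's reports yield the vectors
$$a_j=2\sum_{t\in J}\omega_j(t)X_t,\qquad b_j=2\sum_{t\notin J}\omega_j(t)X_t,$$
so that $u=(a+b)/2$. For uniformly random $J$, the difference $a_j-b_j$ is a sum with independent signs, and its mean square is at most $16V/\ell$.

Fix $\ell=\lceil C_1W/\kappa\rceil=\Theta(W/k)$, with $C_1$ a large constant. By Markov's inequality, at least 90% of all splits satisfy
$$\big(\mathbb E\|a-b\|_2^2\big)^{1/2}\le\frac{\sqrt{m\kappa}}{1000\,\epsilon}.\tag{7}$$
Both proofs below fix such a split. Both also use Observation 1 of the Appendix: two variables that are nearly equal and nearly independent are nearly constant, outside a rare event.

### 5.1 The Nearest-Neighbor Tracker

This tracker computes the target's vector $b$ and names the client whose vector $a$ is closest in Euclidean distance. It needs only the decoders $\phi_t$ and the probe weights.

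**Theorem 3.** *Assume (3), and suppose that $R:=kT/(W^2\ln n)\ge C$. With suitable harmonic probes, for at least 90% of all splits and for all admissible histories, the nearest-neighbor tracker identifies each client with probability at least $c\,k\ln^2(R)/W$.*

*Proof.* Take $\Lambda=\ell\lceil\sqrt R\rceil$. Then
$$m\ge c\sqrt R\,W\ln n\ge\kappa,\qquad\epsilon^2V'=O(W/\ln^2R).\tag{8}$$
Fix the other clients' vectors arbitrarily, and first let the target have the all-zero history. Let $G$ be the event that its own $a$ is strictly closest to its $b$. Let $\hat a$ be the closest of the other vectors, with ties broken by a fixed rule. Outside $G$,
$$\|u-\hat a\|_2\le\|u-b\|_2+\|b-\hat a\|_2\le\tfrac32\|a-b\|_2.$$

We use this look-alike to predict $u$. Let $\tilde P=P(\cdot\mid G^c)$. Apply Observation 1 to $(u_j,\hat a_j)$ under $\tilde P(\cdot\mid\mathcal F_{j-1})$, comparing with the product of the marginals. This gives a conditional median $\tilde g_j$ and an event $F_j$. (If $P(G)=1$, take $\tilde g_j=0$ and $F_j=\emptyset$.)

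The Hellinger deficit in the Observation is at most half the mutual information. The vector $\hat a$ takes fewer than $n$ values, so by the chain rule the conditional mutual informations sum to at most $\ln n$. Thus
$$\sum_jP(F_j\cap G^c)\le24\ln n,\qquad\sum_j\mathbb E\big[(u_j-\tilde g_j)^2;F_j^c\cap G^c\big]\le144\,\mathbb E\|a-b\|_2^2.$$

Set $g_j=\tilde g_j$ if $P(G\mid\mathcal F_{j-1})\le1/2$, and $g_j=0$ otherwise. The square of a median is at most twice the second moment. So $g_j^2\le4\mathbb E[u_j^2\mid\mathcal F_{j-1}]$, and (5) gives $\mathbb E\|u-g\|_2^2\le9mV'$.

Let $G^*$ be the event that $P(G\mid\mathcal F_j)>1/2$ for some $0\le j\le m$. It contains $G$, and Doob's inequality gives $P(G^*)\le2P(G)$. Outside $G^*$ we have $g=\tilde g$. Put
$$Z_j=|u_j-g_j|\mathbf 1_{F_j\setminus G^*},\qquad N_j=|u_j-g_j|-Z_j.$$
By Cauchy–Schwarz and (7),
$$\mathbb E\|Z\|_1\le\sqrt{216\,mV'\ln n},\qquad\mathbb E\|N\|_2\le\frac{12\sqrt{m\kappa}}{1000\,\epsilon}+\sqrt{18\,mV'P(G)}.$$
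Lemma 3(i) now yields
$$\frac1{10\epsilon}\le\sqrt{\frac{216V'\ln n}{m}}+\sqrt{\frac{18V'P(G)}{\kappa}}.$$
By (8), the first term is at most $1/(20\epsilon)$ for large $R$. Hence $P(G)\ge ck\ln^2(R)/W$.

For any other history of the target, $P_x(G)\ge e^{-\epsilon}(P(G)-\delta)$. Since $\delta\le1/n\le\alpha^2/W\le P(G)/2$, only a constant factor is lost. ∎

When $R\ge T^{\Omega(1)}$, the score is $\Omega(n_0)$, where $n_0=k\ln^2T/(\epsilon\alpha)^2$. This order cannot be improved. Take the algorithm of Theorem 2 with the least allowed $w$. For $n\ge Cn_0$, let each client run it with probability $Cn_0/n$ and otherwise send blanks. After rescaling, the estimate is $\alpha$-accurate. The blank clients contribute at most $1$ to any score, so $L\le Cn_0+1$.

### 5.2 The Likelihood-Ratio Tracker

A tracker that knows the client algorithm also succeeds at larger overheads.

**Theorem 4.** *Assume (3) and $W\le cT$, and let every client hold $0$ throughout. For at least 90% of all splits, some tracker scores at least*
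$$c\,\min\Big\{\frac1{\alpha^2},\ \frac{kT}{W}\,e^{ckT/W^2}\Big\}.$$

*Proof.* Use flat probes, so that $m=\Theta(kT/W)$ and $m\ge\kappa$. Discard the reports outside the windows. Let $Q=P_A\otimes P_B$ be the law of two halves taken from different clients, and let $\Xi(A,B)=P(A,B)/Q(A,B)$.

The tracker names $i$ with probability proportional to $\Xi(A_i,B)$. Given the target's reports, each other client's weight has mean $1$. By Jensen's inequality, the score is at least
$$n\,\mathbb E\frac{\Xi}{\Xi+n-1}\ge\frac{K_0}2,\qquad K_0:=\mathbb E\min(\Xi,n).$$
Note that $P(\Xi>n)\le K_0/n$ and $n/W\ge\alpha^{-2}$. We prove two bounds on $K_0$.

**A linear bound: $K_0\ge c\min(m,\alpha^{-2})$.** For this part, keep only the $m'=\min(m,\lfloor c_1\kappa/\alpha^2\rfloor)\ge\kappa$ windows with the smallest $\mathbb E(a_j-b_j)^2$. They satisfy (7) with $m'$ in place of $m$.

View $P$ as a matrix with rows $A$ and columns $B$. Delete the entries with $\Xi>n$, of total mass $d_0\le K_0/n$. Then repeatedly delete any row or column that retains less than a quarter of its original mass. The masses removed by row and column deletions satisfy
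$$d_{\rm row}\le(d_0+d_{\rm col})/3,\qquad d_{\rm col}\le(d_0+d_{\rm row})/3.$$
So the surviving set $\Gamma$ has $P(\Gamma^c)\le2K_0/n$.

Let $P'$ be $P$ restricted to $\Gamma$. Consider the conditional expectation operator $\mathcal T:L^2(P'_A)\to L^2(P'_B)$. Its squared Hilbert–Schmidt norm is $\sum P'^2/(P'_AP'_B)\le16K_0$, so at most $64K_0$ singular values exceed $1/2$. If $64K_0>m'/2$, the bound follows.

Otherwise, let $\Pi$ project onto the orthogonal complement of the vectors $\int a\varphi\,dP'$, where $\varphi\in L^2(P'_A)$ ranges over the corresponding singular functions. Its rank is at least $m'/2$. Every coordinate $f$ of $\Pi a$ is orthogonal to these functions. Hence, for any function $f'$ of $B$,
$$\int(f-f')^2dP'\ge\|f\|^2-\|\mathcal Tf\|^2\ge\tfrac34\|f\|^2.$$
Taking $f'$ to be the same coordinate of $\Pi b$ and summing gives $\mathbb E[\|\Pi a\|_2^2;\Gamma]\le\frac43\mathbb E\|a-b\|_2^2$. Therefore
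$$\mathbb E\|\Pi u\|_2\le2\big(\mathbb E\|a-b\|_2^2\big)^{1/2}+\sqrt{2m'VK_0/n}.$$
Lemma 3(ii) and (7) give $K_0\ge c\kappa n/W\ge c\alpha^{-2}$.

**An exponential bound: if $m/W\ge C$, then $K_0\ge\min(cn/W,\ We^{cm/W})$.** Return to all $m$ windows. We first find many large, unpredictable probe values, and then show that they drive up the likelihood ratio.

Let $\Xi_j$ be the likelihood ratio of $P$ to $Q$ on $\mathcal F_j$, and define
$$1-h_j=\mathbb E\big[(\Xi_{j-1}/\Xi_j)^{1/2}\mid\mathcal F_{j-1}\big].$$
This is the Hellinger affinity between the conditional laws of window $j$ under $P$ and $Q$. Under the second law, $a_j$ and $b_j$ are independent. Affinity does not decrease when passing to $(a_j,b_j)$. So Observation 1 gives a conditional median $g_j$ of $a_j$ and an event $F_j\in\mathcal F_j$ with $p_j:=P(F_j\mid\mathcal F_{j-1})\le48h_j$.

Put $d_j=|a_j-b_j|$ and $M_j=\min(|a_j|,|b_j|)$. We have $|a_j|\le M_j+d_j$ and $|g_j|\le2\mathbb E[|a_j|\mid\mathcal F_{j-1}]$. Thus $|u_j-g_j|\le N_j+Z_j$ for
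$$N_j=|a_j-g_j|\mathbf 1_{F_j^c}+2d_j+2\mathbb E[d_j\mid\mathcal F_{j-1}],\qquad Z_j=\big(M_j+2\mathbb E[M_j\mid\mathcal F_{j-1}]\big)\mathbf 1_{F_j}.$$
The Observation gives $\mathbb EN_j^2\le144\,\mathbb Ed_j^2$. Also $\mathbb EZ_j=3\mathbb E[M_j\psi_j]$, where $\psi_j=(\mathbf 1_{F_j}+2p_j)/3$ lies in $[0,1]$ and has conditional mean $p_j$.

Let $\Psi(y)=\sum_j\psi_j\mathbf 1[M_j>y]$. Lemma 3(i) and (7) give
$$\int_0^\infty\mathbb E\Psi(y)\,dy=\sum_j\mathbb E[M_j\psi_j]\ge\frac m{48\epsilon}.$$
Since $\mathbb Ea_j^2,\mathbb Eb_j^2\le4V$, we have $\mathbb E\Psi(y)\le4mV/y^2$. So the range $y>y_0:=384\epsilon V$ contributes at most $m/(96\epsilon)$.

Let $\rho=m/(192\epsilon y_0)=\Theta(m/W)$. Then $\int_0^{y_0}\rho\sqrt{y_0/y}\,dy=m/(96\epsilon)$, so some $y\in(0,y_0]$ satisfies
$$\mathbb E\Psi(y)\ge\lambda:=\rho\sqrt{y_0/y}\ge\rho.$$
Fix this $y$ and write $\Psi=\Psi(y)$. Let $\nu$ be the first $j$ with $M_j>y$, or $\infty$ if there is none. Under $Q$, this event requires two independent large values. As $\rho\ge1$,
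$$Q(\nu<\infty)\le m(4V/y^2)^2\le q:=C\lambda^8/W.$$

Next, Cauchy–Schwarz and $e^{1/50}-1\le1/48$ give
$$\mathbb E\big[(\Xi_{j-1}/\Xi_j)^{1/4}e^{\psi_j/100}\mid\mathcal F_{j-1}\big]\le\sqrt{(1-h_j)(1+p_j/48)}\le1.$$
Define $D=\mathbf 1[\nu<\infty]\,(q\Xi)^{-1/4}e^{(\Psi-1)/100}$. We have $\Psi\le1+\sum_{j>\nu}\psi_j$. Applying the last display to the windows after $\nu$, and then Jensen's inequality,
$$\mathbb ED\le\mathbb E\big[(q\Xi_\nu)^{-1/4};\nu<\infty\big]\le\big(Q(\nu<\infty)/q\big)^{1/4}\le1.$$

Because $\ln D\le D$, and $\Psi=0$ when $\nu=\infty$, we always have $\Psi\le1+100D+25\ln(1+q\Xi)$. Use this when $\Xi\le n$, and use $\Psi\le m$ otherwise. Taking expectations gives
$$\lambda\le101+25\ln\big(1+C\lambda^8K_0/W\big)+mK_0/n.$$
If the last term is at least $\lambda/2$, then $K_0\ge cn/W$. Otherwise, since $\lambda\ge\rho$ is large, $K_0\ge We^{\lambda/100}\ge We^{\rho/100}$.

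The linear bound proves the theorem when $m/W<C$, and the exponential bound proves it when $m/W\ge C$. ∎

### 5.3 How Many Clients Are Needed?

**Theorem 5.** *Let $k=1$, $T\ge C$, $\alpha\le c$ and $2\le K\le c/\alpha^2$. The least $n$ that admits an $(\epsilon,0)$-private, $\alpha$-accurate algorithm with $L\le K$ is $\Theta(F/(\epsilon\alpha)^2)$, where*
$$F=\frac TK+\sqrt{\frac T{\ln(2+K^2/T)}}+\ln^2T.$$
*With no limit on $L$, it is $\Theta(\ln^2T/(\epsilon\alpha)^2)$.*

*Proof.* For the upper bound, take $w=C_2F$ with $C_2$ large. If $w>T$, use the Fresh-only version. Otherwise, with $y=K/\sqrt T$, Theorem 2 gives
$$L\le\frac C{C_2}\sqrt T\,\min\Big(y,\sqrt{\ln(2+y^2)}\Big)(2+y^2)^{1/4}\le K.$$
With no limit on $L$, take $w=\ln^2T$.

For the lower bound, first suppose $W\ge1$. Use harmonic probes with $\ell=1$ and $\Lambda=\lfloor T/8\rfloor$, and apply Lemma 3(i) with $g=Z=0$ and $N_j=|u_j|$. By (5), $W\ge c\ln^2T$.

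The case $W<1$ cannot occur. Averaging the estimates of several populations preserves accuracy, so some multiple of $n$ would have overhead in $[1,2]$. For large $T$ this contradicts the bound just proved.

If $W>cT$, we are done, because $F=O(T)$. Otherwise, let $z=T/W^2$. Since $K$ is below the first term in Theorem 4, that theorem gives $K\ge c(T/W)e^{cz}$. Hence $W\ge cT/K$. It also follows that $K^2/T\ge c^2ze^{2cz}$, so $z=O(\ln(2+K^2/T))$. The three bounds together give $W=\Omega(F)$. ∎

### 5.4 Caution and Scope

The lower bounds apply to any larger domain, by restricting it to two values. They do depend on the rest of the model.

Per-round decoding is essential. A server with a stable population can accumulate reports of differences [11, 18]. Nothing then needs to be repeated, and the argument of Theorem 1 gives linkability $O(\ln T)$.

The halves must also be interleaved in a way that the client does not know. A client that knows the split can run an independent copy of its algorithm on each side. If the split is into "before" and "after", our algorithm with $r=T^+$ carries only its level and one sign across the cut.

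Server feedback and coins shared among clients are outside the model. For $k\ge2$ and overhead below $\sqrt{kT}$, Theorems 2 and 4 agree in the order of the exponent but differ in the polynomial prefactor. The constants have not been optimized.

## 6 Related Work

The closest work is by Naor and Vexler [17]. They formalized tracking through splits of a report stream, showed that RAPPOR is trackable, gave mechanisms for values that do not change, and asked for inherent limitations. Their definition bounds, in both directions, the likelihood ratio between one client and two. Bounded linkability is a milder demand, which even a repeated bit meets. Our score is a random-user re-identification risk in the sense of Carey et al. [4], and the bound in Theorem 1 is a maximal-leakage bound [15].

Later memoization schemes [1, 6] handle evolving values under relaxed guarantees that can expose the pattern of changes. Joseph et al. [16] use server feedback. Erlingsson et al. [11] and Ohrimenko, Wirth and Wu [18] protect whole histories and decode across rounds. Recent lower bounds for continual counting [2, 14] concern a curator's error and not linkability.

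Several ingredients are borrowed:

- The decomposition (1) comes from the tree mechanism [5, 9], and sampling a level comes from [11].
- The responder uses the precomputed signs of [18], with a majority bias as in [8]. One-bit reports tagged with a random index also appear in [3].
- Lemma 2 uses the classical duality between two-point testing and linear estimation [7, 19].
- The $\ln^2T$ term is the known local cost of threshold queries [10], and harmonic kernels were used to bound threshold margins in [13].
- The first Jensen step in Theorem 4 is that of [21].

What is new here is the lower bounds on linkability, and the scheduling of memoized responses that matches them.

## 7 Summary

When each round is decoded separately, a fixed bit can be collected forever at constant overhead and constant linkability. If a single change must also be hidden, constant linkability costs overhead of order $T$. Allowing more linkability brings this down to about $\sqrt T$, and further savings make linkability grow exponentially. At the optimal sample size, and for $\ln n\le T^{0.9}$, the noise that conceals the change identifies a constant fraction of the clients.

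## Appendix

**Observation 1.** *Let $(\xi,\zeta)$ be finitely valued real random variables with law $P$. Suppose that some product law $Q$ has Hellinger deficit $1-\sum\sqrt{PQ}\le h$. Let $g$ be a median of $\xi$. Then there is an event $F$, determined by $\xi$, such that*
$$P(F)\le48h,\qquad\mathbb E\big[(\xi-g)^2;F^c\big]\le64\,\mathbb E(\xi-\zeta)^2.$$

*Proof.* Every event satisfies $|\sqrt{P(E)}-\sqrt{Q(E)}|\le\sqrt{2h}$. So $Q(E)\le2P(E)+4h$, and likewise with $P$ and $Q$ exchanged. Let $e(y)=P(|\xi-\zeta|>y)$ and $d(y)=P(|\xi-g|>y)$.

Fix $y\ge0$. Since $Q$ is a product, some constant $z$ satisfies
$$Q(|\xi-z|>y)\le Q(|\xi-\zeta|>y)\le2e(y)+4h.$$
Hence $P(|\xi-z|>y)\le4e(y)+12h$. If this bound is below $1/2$, then $|g-z|\le y$, and it also bounds $d(2y)$. In either case, $d(2y)\le8e(y)+24h$.

Let $y^*$ be the least $y\ge0$ with $d(y)\le48h$, and let $F=\{|\xi-g|>y^*\}$. For $y<y^*$ we have $24h<d(y)/2$, so $d(y)\le16e(y/2)$. Therefore
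$$\mathbb E\big[(\xi-g)^2;F^c\big]\le\int_0^{y^*}2y\,d(y)\,dy\le16\int_0^\infty2y\,e(y/2)\,dy=64\,\mathbb E(\xi-\zeta)^2.\qquad∎$$

### Deriving a Decoder for Single Reports

We prove Lemma 2. Fix $t$. For a distribution $\mu$ on admissible histories, let $p_\mu$ be the law of $Y_t$, and let $\bar x_\mu$ be the mean of $x_t$. Define
$$\Phi(\phi;\mu,\mu',\mu'')=\langle p_\mu-p_{\mu'},\phi\rangle-(\bar x_\mu-\bar x_{\mu'})+\frac{\langle p_{\mu''},\phi^2\rangle}{n\alpha}.$$
We claim that every triple admits a $\phi$ with $\Phi\le768\alpha$. Let $\Delta=\bar x_\mu-\bar x_{\mu'}$. If $|\Delta|\le48\alpha$, take $\phi=0$. Otherwise, put
$$\nu=\frac{\mu+\mu'+\mu''}3,\qquad s=\frac{16\alpha}{|\Delta|}\le\frac13,\qquad\nu'=\nu+s(\mu-\mu'),\qquad\chi=\sum\frac{(p_\mu-p_{\mu'})^2}{p_\nu}.$$
Both $\nu$ and $\nu'$ are distributions, and their means differ by $16\alpha$.

Draw the $n$ histories independently from either one. The assumed estimator has root-mean-square error at most $\alpha+1/(2\sqrt n)\le2\alpha$ about the corresponding mean. By Chebyshev's inequality, the two laws of the round's reports are at total variation distance at least $7/8$. Pinsker's inequality and $\mathrm{KL}(p_{\nu'}\|p_\nu)\le s^2\chi$ then give $ns^2\chi\ge1$. Equivalently, $\Delta^2/\chi\le256n\alpha^2$.

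Take $\phi=\Delta(p_\mu-p_{\mu'})/(\chi p_\nu)$ on the support of $p_\nu$, and zero elsewhere. The first two terms of $\Phi$ cancel, and $\langle p_{\mu''},\phi^2\rangle\le3\Delta^2/\chi$. This proves the claim.

The function $\Phi$ is continuous, convex in $\phi$, and affine in the triple, which ranges over a compact convex set. By the minimax theorem, one $\phi$ has $\Phi\le800\alpha$ for all triples. Taking $\mu=\mu'$ gives $\mathbb E_x\phi^2\le800n\alpha^2=V$ for every $x$. Dropping the last term gives
$$|\mathbb E_x\phi-\mathbb E_{x'}\phi-(x_t-x'_t)|\le800\alpha.$$
Finally, clip $\phi$ to $[-n\alpha,n\alpha]$. This does not increase any second moment, and it changes each mean by at most $V/(n\alpha)=O(\alpha)$. ∎
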